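# Personalized Promotions under Exact DAG-Based Preferences: Hidden Convexity and a Polylogarithmic Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A retailer knows a directed acyclic graph (DAG) of a customer's pairwise preferences and models her ranking by a multinomial logit (MNL) distribution conditioned on that DAG. We study which products to promote to her when the choice probabilities are the exact conditional ones. For a single MNL class, and with no side constraints on the promoted set, we give a randomized polynomial-time algorithm that earns an $\Omega(1/\log^4 n)$ fraction of the optimal total expected revenue. Here $n$ is the number of alternatives, and the DAG, weights and prices are arbitrary. Revenue-ordered assortments can lose a factor $\Omega(n)$ in this model. The algorithm rests on an exact convexity theorem: if a sale is counted only when the customer also prefers the product to its predecessors on a fixed list, the achievable sales vectors form a polytope over which we can optimize to any accuracy.

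## 1. Introduction

Jagabathula, Mitrofanov and Vulcano (2022) summarize a customer's purchase history by a DAG and use it to personalize promotions. The choice probabilities of their model are ratios of weighted counts of linear extensions, and exact counting is #P-hard (Brightwell and Winkler 1991). They therefore substitute a closed-form approximation and optimize it with a mixed integer program. This leaves open whether one can find good promotions for the model itself.

Estimating the probabilities is not the obstacle, since volume algorithms do so in polynomial time. The difficulty is that conditioning on a DAG correlates the utilities. For general distributions over rankings, assortment optimization is NP-hard to approximate within $n^{1-\epsilon}$ (Aouad et al. 2018). We show that conditioning an MNL model on a DAG never creates difficulty of that order.

### 1.1. Summary of results

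All results concern one customer, one MNL class, and no constraint on how many products are promoted.

- *Hidden convexity* (Proposition 1 and Theorem 1). We define an *anchored* revenue, which is a lower bound on the true revenue. We describe its sales polytope exactly and maximize it to within $1-\epsilon$ in randomized polynomial time.
- *Main result* (Theorem 2). Solving $O(\log^2 n)$ anchored problems gives an $O(\log^4 n)$-approximation of the true optimal revenue.
- *Separation* (Proposition 2). The best revenue-ordered assortment can be worse than the optimum by a factor $\Omega(n)$.

### 1.2. Related literature

The model originates in Jagabathula and Vulcano (2018). With an empty DAG, a revenue-ordered assortment is optimal (Talluri and van Ryzin 2004). Akcay, Berbeglia and Lin (2026) prove that the problem becomes NP-hard after conditioning on a single transaction, and remark that an approximation scheme is possible for a constant number of transactions. For arbitrary DAGs, the only guarantees we know are those valid for every regular choice model: a factor $n$, or a factor logarithmic in the ratio of the extreme prices (Berbeglia and Joret 2020).

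Several ingredients have precedents. Flores, Berbeglia and Van Hentenryck (2017) reduce assortment optimization under deterministic dominance relations to maximum-weight antichains. Our polytope is a probabilistic analogue of Stanley's (1986) chain polytope. Decomposing sales vectors into nested assortments is familiar from the attraction and Markov chain models (Gallego, Ratliff and Shebalov 2015; Feldman and Topaloglu 2017). Correlation inequalities for utilities conditioned on a partial order go back to Shepp (1982). Grouping products into well-separated price levels is a standard device.

## 2. Preliminaries on DAGs

### 2.1. The model and the promotion problem

Let $\mathcal N$ be a set of $n\ge2$ alternatives, including the no-purchase option. Alternative $a$ has a rational weight $v_a>0$ and a rational price $r_a\ge0$. An edge $(a,b)$ of the DAG $D$ means that $a$ is preferred to $b$. We write $\Psi(a)$ for the nodes reachable from $a$ and $\Theta(a)$ for the nodes from which $a$ is reachable. Both sets contain $a$. The other members of $\Psi(a)$ are its *descendants*, and the other members of $\Theta(a)$ are its *ancestors*.

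Let $X_a$ be independent exponential variables with rates $v_a$. The utilities $U_a=-\ln X_a$ generate the MNL model. Let $\lambda(D)$ be the probability that $U_a>U_b$ for all $(a,b)\in D$, and let $\mathbb P$ be the law conditioned on this event. We write $a\succ S$ if $U_a>U_b$ for all $b\in S\setminus\{a\}$. The exact choice probability is
$$f(a,S)=\mathbb P(a\succ S).$$
It is positive if and only if $S$ contains no ancestor of $a$.

A set $C$, containing the no-purchase option, is always offered. The retailer selects a set $T\subseteq\mathcal N\setminus C$ of *optional* products and earns
$$R(T)=\sum_{a\in C\cup T}r_af(a,C\cup T).$$
Let $\mathrm{OPT}=\max_TR(T)$, and let $R^+(T)$ be the part of the sum over $a\in T$.

If $C$ is the no-purchase option alone, this is assortment optimization. For promotions, $C$ also contains the full-price copy of each product, and the promoted copies are optional. Provided that $D$ has an edge from each promoted copy to its full-price copy, offering both is the same as offering the promoted one.

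### 2.2. Estimating probabilities

Let $\mathcal K\subseteq\mathbb R^n_+$ be a cone given by inequalities $X_a\le\theta X_b$ with rational coefficients $\theta$. Before conditioning, its probability is
$$n!\,\prod_av_a\cdot\operatorname{vol}\{X\in\mathcal K:v\cdot X\le1\}.$$
Linear programming decides whether this volume is zero. Otherwise, it can be estimated to relative error $\epsilon$, with failure probability $\delta$, in time polynomial in the input length, $1/\epsilon$ and $\log(1/\delta)$ (Dyer, Frieze and Kannan 1991).

Every probability used by our algorithms is a ratio of two such quantities. We make polynomially many estimates and assume below that all of them succeed.

### 2.3. Positive dependence

Integrating out a common shift of the utilities gives the function
$$p(x)=\frac{(n-1)!}{\lambda(D)}\,\frac{\prod_av_ae^{-x_a}}{\left(\sum_av_ae^{-x_a}\right)^n}\;\mathbf 1[x_a\ge x_b\text{ for all }(a,b)\in D].$$
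On the hyperplane $x_a=u$, it is the density of $U-(U_a-u)\mathbf 1$ under $\mathbb P$. The function $\ln\sum_av_ae^{-x_a}$ is convex and submodular. Hence $p$ is log-concave, and
$$p(x)p(y)\le p(x\vee y)\,p(x\wedge y).$$

A *box* is a product of intervals and single points. Its mass $p(I)$ is the integral of $p$ over the coordinates that are not fixed. A box with exactly one fixed coordinate has mass equal to the $\mathbb P$-probability of the corresponding event. When $0<p(I)<\infty$, let $P_I$ be the normalized measure on $I$.

We write $I\le J$ if $x\wedge y\in I$ and $x\vee y\in J$ for all $x\in I$ and $y\in J$. The notation $x_S\le t$ means that $x_b\le t$ for all $b\in S$.

**Lemma 1.**

*(i) If $I\le J$, then $P_J$ stochastically dominates $P_I$.*

*(ii) Under $P_I$, an increasing event and a decreasing event are negatively correlated.*

*(iii) If $I\le J$ are boxes on one group of coordinates and $I'\le J'$ are boxes on the others, then*
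$$p(J\times I')\,p(I\times J')\le p(J\times J')\,p(I\times I').$$

**Proof of Lemma 1:** We use the four functions theorem (Ahlswede and Daykin 1978; Karlin and Rinott 1980). It states that if nonnegative functions satisfy $f_1(x)f_2(y)\le f_3(x\vee y)f_4(x\wedge y)$, then $\int f_1\int f_2\le\int f_3\int f_4$ under any $\sigma$-finite product measure. In each coordinate, take Lebesgue measure plus unit atoms at the fixed values, and remove those values from the nondegenerate intervals.

For (i), let $h\ge0$ be increasing and use $(hp\mathbf 1_I,\ p\mathbf 1_J,\ hp\mathbf 1_J,\ p\mathbf 1_I)$. For (ii), with $A$ increasing and $B$ decreasing, restrict $p$ to $I\cap A\cap B$, $I$, $I\cap A$ and $I\cap B$. For (iii), restrict $p$ to the four boxes. $\square$

## 3. Optimization of anchored promotions

Fix a list of optional products, numbered $1,\dots,m$, and write $[a]=\{1,\dots,a\}$. The *anchored revenue* of $T\subseteq[m]$ is
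$$F(T)=\sum_{a\in T}r_af(a,C\cup[a]\cup T)\ \le\ R^+(T).$$
A sale of $a$ counts only if $a$ also beats its predecessors on the list, whether or not they are offered. Equality holds when $T$ is an initial segment of the list. Let $F^*=\max_TF(T)$.

**Theorem 1.** *For every instance, list and $\epsilon,\delta\in(0,1)$, a randomized algorithm finds $T$ with $F(T)\ge(1-\epsilon)F^*$ with probability at least $1-\delta$. Its running time is polynomial in the input length, $1/\epsilon$ and $\log(1/\delta)$.*

### 3.1. The sales polytope

First delete every product $a$ with $f(a,C\cup[a])=0$. Such a product earns nothing. It has an ancestor that lies in $C$ or is an earlier undeleted product, so it is also redundant as a predecessor. Thus $F^*$ is unchanged. Afterwards, every listed ancestor of a product has a larger index than that product.

Let $P_a$ be the normalized measure on the box $\{x_a=0,\ x_{C\cup[a]}\le0\}$, and let $\bar S$ be the event $\{x_S\le0\}$. Define
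$$w_a=r_af(a,C\cup[a]),\qquad z_a(T)=\mathbf 1[a\in T]\,P_a(\bar T).$$
Then $F(T)=w\cdot z(T)$.

Given an ordering $\pi=(b_1,\dots,b_m)$, let $T_j=\{b_1,\dots,b_j\}$. Call $\pi$ *admissible* if $z_{b_j}(T_j)>0$ for all $j$. Equivalently, every product precedes its listed ancestors. In that case the vectors $z(T_j)$ form a triangular basis, so there is a unique vector $\rho=\rho^\pi$ with $\rho\cdot z(T_j)=1$ for all $j$.

Subtracting consecutive equations gives $\rho_{b_1}=1$ and, for $b=b_j$ and $S=T_{j-1}\ne\emptyset$,
$$\rho_b\,P_b(\bar S)=\sum_{c\in S}\rho_c\,P_c(x_b>0,\ \bar S).\tag{1}$$
In particular, $\rho\ge0$.

**Proposition 1.** *The convex hull of the vectors $z(T)$, $T\subseteq[m]$, is*
$$\{\zeta\ge0:\ \rho^\pi\cdot\zeta\le1\text{ for every admissible }\pi\}.$$

The proof treats $\zeta$ as an inventory and sells it off.

**Algorithm 1 (Depletion).** Start with $T_m=[m]$ and inventory $\zeta\ge0$. For $j=m,\dots,1$:

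1. Subtract $t_jz(T_j)$ from the inventory, where $t_j\ge0$ is the largest value that keeps the inventory nonnegative.
2. Choose $b_j\in T_j$ with zero inventory and $z_{b_j}(T_j)>0$, and set $T_{j-1}=T_j\setminus\{b_j\}$.

The product of largest index in $T_j$ has rate one, so $t_j$ is finite and $b_j$ exists. The output is an admissible ordering $\pi$ and a decomposition
$$\zeta=\sum_jt_jz(T_j),\qquad \sum_jt_j=\rho^\pi\cdot\zeta.\tag{2}$$

**Proof of Proposition 1:** Since $z(\emptyset)=0$, (2) shows that every point satisfying the inequalities lies in the convex hull. It remains to prove that $\rho^\pi\cdot z(T)\le1$ for all admissible $\pi$ and all $T$.

Let $\mathcal K_\pi$ be the cone generated by $z(T_1),\dots,z(T_m)$. By (2), these cones cover the nonnegative orthant. For any decomposition of the form (2), put $y_a=\sum_{j:a\in T_j}t_j$. Then
$$\zeta_a=\mathbb E_{P_a}\Big[\big(y_a-\max\{y_b:b\in[m],\ x_b>0\}\big)_+\Big],$$
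where the empty maximum is zero. Only indices $b>a$ enter the maximum, and the right side is strictly increasing in $y_a$ wherever it is positive. By backward induction, every $\zeta>0$ determines $y$ uniquely.

The depletion time $\tau(\zeta)=\max_ay_a$ is therefore well defined on the open orthant. It equals $\rho^\pi\cdot\zeta$ on each of the finitely many closed cones $\mathcal K_\pi$, so it is continuous.

**Claim:** *The function $\tau$ is convex on the open orthant.*

*Proof.* Points at which two of the $t_j$ vanish lie in finitely many subspaces of codimension two. A segment in general position avoids them. By continuity, it suffices to check convexity near a point $\zeta>0$ at which exactly one $t_j$ vanishes.

Here $j<m$, and $y$ has exactly one tie. So $\zeta$ can lie only in $\mathcal K_\pi$ and $\mathcal K_{\pi'}$, where $\pi'$ exchanges $b_j$ and $b_{j+1}$. A neighborhood of $\zeta$ must be covered by cones containing $\zeta$. Hence both orderings are admissible, and their cones lie on opposite sides of their common facet.

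Let $S=T_{j-1}$ and $\{b_j,b_{j+1}\}=\{a,b\}$ with $a<b$. Name the orderings so that $a$ comes first in $\pi$, and put $\rho=\rho^\pi$. The linear form $\rho-\rho^{\pi'}$ vanishes on the common facet. Thus $\tau$ is locally the maximum of its two linear pieces provided that
$$\rho\cdot z(S\cup\{b\})\le1.\tag{3}$$

If $S=\emptyset$, then (1) gives $\rho_b=P_a(x_b>0)\le1$, which is (3). Otherwise, apply (1) to $b$. Since $x_a\le0$ holds surely under $P_b$,
$$\rho_bP_b(\bar S)=\rho_aP_a(x_b>0,\bar S)+\sum_{c\in S}\rho_cP_c(x_b>0,\ x_a\le0,\ \bar S).$$
Using $\rho\cdot z(S)=1$, and then (1) for $a$, we obtain
$$\begin{aligned}
\rho\cdot z(S\cup\{b\})-1
&=\rho_bP_b(\bar S)-\sum_{c\in S}\rho_cP_c(x_b>0,\bar S)\\
&=\rho_aP_a(x_b>0,\bar S)-\sum_{c\in S}\rho_cP_c(x_a>0,\ x_b>0,\ \bar S)\\
&=\sum_{c\in S}\rho_cP_c(x_a>0,\bar S)\Big[P_a(x_b>0\mid\bar S)-P_c(x_b>0\mid x_a>0,\bar S)\Big].
\end{aligned}$$
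Only $c<a$ with $P_c(x_a>0,\bar S)>0$ contribute. For such $c$,
$$\{x_a=0,\ x_{C\cup[a]\cup S}\le0\}\ \le\ \{x_c=0,\ x_a>0,\ x_{C\cup[c]\cup S}\le0\}.$$
By Lemma 1(i), every bracket is nonpositive. This proves (3) and the claim. $\square$

Each $\rho^\pi$ is a gradient of the convex, positively homogeneous function $\tau$. Hence $\rho^\pi\cdot\zeta\le\tau(\zeta)$ for all $\zeta>0$.

Finally, let $T$ be nonempty. Adding to $T$ the listed descendants of its members does not change $z(T)$. The enlarged set is an initial segment of some admissible ordering. So $z(T)$ is a limit of positive vectors along which $\tau$ tends to one, and $\rho^\pi\cdot z(T)\le1$. $\square$

### 3.2. Proof of Theorem 1

It suffices to achieve a factor $1-O(\epsilon)$ for small $\epsilon$. We may assume $w\ne0$. Singletons give $F^*\ge\max_aw_a$.

Replace $w$ by estimates of relative error $\epsilon$, and raise each entry to at least $\epsilon/m$ times the largest. This changes every $F(T)$ by $O(\epsilon)F^*$. After scaling, we may assume that $w$ is known, that $w_a\in[\epsilon/m,1]$, and that $1\le F^*\le m$.

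Given $\zeta>0$, run Algorithm 1 with rates estimated to relative error $\epsilon/m$. Zero rates are recognized exactly, so the resulting $\pi$ is admissible. The first identity in (2) holds coordinatewise up to a factor $1\pm\epsilon/m$. Therefore
$$\max_jF(T_j)\ \ge\ (1-O(\epsilon))\,\frac{w\cdot\zeta}{\rho^\pi\cdot\zeta}.\tag{4}$$
Recursion (1) involves no subtraction and has depth at most $m$. It thus yields an estimate $\hat\rho$ of $\rho^\pi$ with coordinatewise relative error $O(\epsilon)$. Proposition 1, applied to singletons, gives $\rho^\pi_a\le1$.

Now run multiplicative weights over $[m]$ (Freund and Schapire 1997). For losses in $[0,H]$, its average loss over $N$ rounds exceeds that of any fixed distribution by $O(H\sqrt{\ln(2m)/N})$. When the current distribution is $u$, apply the procedure above to $\zeta_a=u_a/w_a$, and charge coordinate $a$ the loss $\hat\rho_a/w_a=O(m/\epsilon)$. The loss of the round is $\hat\rho\cdot\zeta$, and $w\cdot\zeta=1$.

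Let $T^*$ maximize $F$. By Proposition 1, the fixed distribution $u^*_a=w_az_a(T^*)/F^*$ loses at most $(1+O(\epsilon))/F^*$ in every round. After $O(m^4\epsilon^{-4}\ln(2m))$ rounds, the average regret is at most $\epsilon/m\le\epsilon/F^*$. Some round therefore has $\rho^\pi\cdot\zeta\le(1+O(\epsilon))/F^*$.

By (4), that round produces a set of value $(1-O(\epsilon))F^*$. We return the set of largest estimated value among all those produced. $\square$

## 4. Optimization of personalized promotions

**Theorem 2.** *There are an absolute constant $\kappa$ and a randomized algorithm with the following property. For every instance of Section 2.1, with probability at least $1-\delta$, the algorithm returns $T$ with*
$$R(T)\ \ge\ \frac{\mathrm{OPT}}{\kappa\ln^4n}.$$
*Its running time is polynomial in the input length and $\log(1/\delta)$.*

The anchored revenue of an optimal set may be zero, because unoffered predecessors may dominate its products. We will replace those products by the ones that dominate them. The main task is to show that the replacements do not take too many customers away from more expensive products.

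### 4.1. Classes of products

For an optional product $a$ and $t\in\mathbb R$, let
$$q_a(t)=\mathbb P\Big(U_a>\max_{c\in C}U_c+t\Big),\qquad q_a=q_a(0),\qquad W=\max_ar_aq_a.$$
Offering one product attains $R^+=W$. If $W=0$, or there is no optional product, the empty set is optimal. So assume $W>0$.

**Lemma 2.** *Suppose $q_a>0$, and let $\omega=4\ln(20n)$.*

*(i) The function $q_a(\cdot)$ is nonincreasing and log-concave.*

*(ii) For $t\ge0$, we have $q_a(t)\ge e^{-nt}q_a$.*

*(iii) If $q_a\le1/2$, then $q_a(\omega)\le q_a/9$.*

**Proof of Lemma 2:** We have $q_a(t)=p(\{x_a=0,\ x_C\le-t\})$. Marginals of log-concave functions are log-concave (Prékopa 1973), which gives (i).

For (ii), note that $\Theta(a)\cap C=\emptyset$. Multiply $X_b$ by $e^{-t}$ for every $b\in\Theta(a)$. This map preserves consistency with $D$ and sends $\{a\succ C\}$ into the event defining $q_a(t)$. It does not decrease the density, and its Jacobian is at least $e^{-nt}$.

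For (iii), let $V_b=\sum_{c\in\Psi(b)}v_c$ be the reachability weight of $b$. Adding $\eta>0$ to $X_c$ for all $c\in\Psi(b)$ preserves consistency and multiplies the density by $e^{-\eta V_b}$. Hence $\mathbb P(X_b>\eta)\ge e^{-\eta V_b}$, and so
$$\mathbb P\big(V_bX_b\le1/(20n)\big)\le1/(20n).$$
Also $V_bX_b\le v\cdot X$. Since we condition on a cone, $v\cdot X$ still has mean $n$.

By a union bound and Markov's inequality, with probability at least $0.9$ we have $|U_b-\ln V_b|\le\ln(20n)$ for all $b$. So there is $t_0$ with $q_a(t_0)\ge0.9$ and $q_a(t_0+\omega)\le0.1$. Since $q_a\le1/2$, we have $t_0<0$. Log-concavity gives $q_a(\omega)/q_a\le q_a(t_0+\omega)/q_a(t_0)\le1/9$. $\square$

Set $s_0=\ln(1+\frac1{4n})$ and $K=2\lceil3\ln n\rceil$. Let $B$ be the least integer with $2^B\ge24n^23^K$. Both $K$ and $B$ are $O(\log n)$. Hats below denote estimates with relative error $1\%$.

**Algorithm 2 (Personalized promotions).**

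1. Call an optional product $a$ *regular* if $\hat q_a\le0.4$ and $r_a\hat q_a\ge\hat W/n$.
2. Let the *scale* of a regular product $a$ be the first $s\in\{s_0,2s_0,4s_0,\dots\}$ with $\hat q_a(2s)\le\hat q_a/2$.
3. Group the regular products into *classes* by their scale and by $\lfloor\log_2r_a\rfloor\bmod B$.
4. List each class by nonincreasing price, and apply Theorem 1 with $\epsilon=1/2$.
5. Among these outputs, the singletons and the empty set, return the set of largest estimated revenue.

By Lemma 2(iii), all scales are at most $\omega$. There are thus $O(\log n)$ scales and $O(\log^2n)$ classes. Each number $e^{2s}$ needed in step 2 is rational of polynomial length, so Section 2.2 applies.

A regular product $a$ of scale $s$ satisfies
$$r_aq_a\ge\frac W{2n},\qquad q_a(s)\ge\frac{q_a}3,\qquad q_a(2s)\le\frac{2q_a}3.\tag{5}$$
The middle inequality follows from the minimality of $s$, or from Lemma 2(ii) when $s=s_0$.

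### 4.2. Analysis of one class

Fix a class $G$ of scale $s$, and let $F_G^*$ be its anchored optimum. Split $G$ into levels $G_1,G_2,\dots$ according to $\lfloor\log_2r_a\rfloor$, with the most expensive level first. Prices within a level differ by a factor of at most $2$. Prices in different levels differ by a factor of at least $2^{B-1}$. We write $G_{<j}$ and $G_{>j}$ for the unions of the earlier and later levels.

Fix $S\subseteq G$ and a *depth* $d\in\{0,s,\dots,(K-1)s\}$. Define
$$S_j=S\cap G_j,\qquad M_j(x)=\max_{b\in S_j}x_b,\qquad E_i=\{M_j\le-d\text{ for all }j>i\},$$
with $M_j=-\infty$ if $S_j$ is empty. For $g\in G_i$, define
$$I_g=\{x_g=0,\ x_{C\cup G_i}\le0,\ x_{G_{<i}}\le-d\},\qquad Q_g=P_{I_g},\qquad \alpha_g=Q_g(M_i>-d-s).$$
If $p(I_g)=0$, set $\alpha_g=0$ and omit $g$ from the sums below. Finally, let
$$A_j(x)=\max\{\alpha_h:\ h\in G_j,\ x_h>0\},$$
where the empty maximum is zero.

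We will offer $g$ with probability proportional to $\alpha_g$. Then $A_j$ measures the risk that level $j$ takes the customer. The next lemma shows that this risk is rarely large on the event that $S$ does not take her.

**Lemma 3.** *For every $g\in G_i$ with $p(I_g)>0$,*
$$\mathbb E_{Q_g}\Big[\mathbf 1_{E_i}\exp\Big(\tfrac1{14}\sum_{j>i}A_j\Big)\Big]\le1.$$

**Proof of Lemma 3:** We reveal the levels in order. Fix $j>i$. Condition on $M_k\le-d$ for $i<k<j$, and on the signs of all coordinates in those levels. This fixes $A_k$ for $i<k<j$.

The conditional law $\nu$ is the normalized measure on a box. That box requires $x_C\le0$ and confines the coordinates in $H=G_{<j}$ to a box $J_H$. It leaves all other coordinates free. Moreover,
$$I_H:=\{x_H\le-d\}\ \le\ J_H.$$

**Claim 1:** $\nu(M_j>-d-s)\ge\mathbb E_\nu[A_j]$.

*Proof.* Condition further on the signs of the coordinates in $G_j$, obtaining a box $J$. If $h\in G_j$ is positive on $J$, then $I_h\le J$. Lemma 1(i) gives $P_J(M_j>-d-s)\ge\alpha_h$. Maximize over such $h$ and average over $J$. $\square$

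**Claim 2:** $\nu(M_j>-d)\ge\frac17\,\nu(M_j>-d-s)$.

*Proof.* Fix $b\in S_j$ with no ancestor in $S_j$. Almost surely, only such products attain $M_j$. On the coordinates outside $H$, let
$$I'(u)=\{x_b=u,\ x_{S_j}\le u,\ x_C\le0\}.$$
Define
$$\phi(u)=p(J_H\times I'(u)),\qquad \psi(u)=p(I_H\times I'(u)),\qquad \chi(u)=p(\mathbb R^H\times I'(u)).$$
Up to a normalizing constant that does not depend on $b$, the function $\phi$ is the density under $\nu$ of $b$ attaining $M_j=u$. Also $\chi>0$, since $b$ has no ancestor in $C\cup S_j$.

We first show that the more expensive products are negligible:
$$\psi(u)\ge\chi(u)/2\qquad\text{for }u\le s.\tag{6}$$
For $e\in H$, log-concavity and (5) give
$$q_e(-d)\le3^Kq_e\le\frac{3^KW}{r_e}\le3^K\,2^{2-B}\,n\,q_b.$$
By the choice of $B$, it follows that $\sum_{e\in H}q_e(-d)\le q_b/6\le q_b(u)/2$.

The box $\{x_b=u,\ x_C\le0\}$ has mass $q_b(u)$. Its part with $x_e>-d$ has mass at most $q_e(-d)$, because there $U_e>\max_{c\in C}U_c-d$. So $x_H\le-d$ has conditional probability at least $1/2$ in this box. By Lemma 1(i), imposing $x_{S_j}\le u$ can only increase that probability. This proves (6).

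Next, translating by $u$ shows that $\chi(u)/q_b(u)$ is the conditional probability of $x_{S_j}\le0$ in the box $\{x_b=0,\ x_C\le-u\}$. By Lemma 1(i), this is nondecreasing in $u$. For $u\le0$, log-concavity and (5) therefore give
$$\frac{\chi(u+s)}{\chi(u)}\ge\frac{q_b(u+s)}{q_b(u)}\ge\frac{q_b(s)}{q_b}\ge\frac13.$$
Together with (6), this yields $\psi(u+s)\ge\psi(u)/6>0$.

By Lemma 1(iii), $\phi(u)\psi(u+s)\le\phi(u+s)\psi(u)$. Hence $\phi(u+s)\ge\phi(u)/6$ for $u\le0$. Integrating over $u\in(-d-s,-d]$ and summing over $b$,
$$\nu(M_j>-d)\ge\tfrac16\,\nu(-d-s<M_j\le-d).$$
The claim follows. $\square$

Since $e^t\le1+2t$ on $[0,1]$, the two claims give
$$\mathbb E_\nu\big[\mathbf 1[M_j\le-d]\,e^{A_j/14}\big]\le1-\nu(M_j>-d)+\tfrac17\mathbb E_\nu[A_j]\le1.$$
Taking these conditional expectations from the last level back to level $i+1$ proves the lemma. $\square$

**Lemma 4.** *Every $S\subseteq G$ satisfies $R^+(S)\le O(\log^2n)\,\max\{F_G^*,W\}$.*

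**Proof of Lemma 4:** For each depth $d$, let
$$\Gamma_d=\sum_i\sum_{g\in G_i}r_g\,p(I_g)\,\alpha_g\,Q_g(E_i),$$
where $I_g$, $Q_g$, $\alpha_g$ and $E_i$ are those of depth $d$. We bound $R^+(S)$ by the $\Gamma_d$, and then each $\Gamma_d$ by $F_G^*$.

*Step 1: splitting the purchases by depth.* Consider a customer who chooses $a\in S_i$ from $C\cup S$.

Suppose that she prefers some $e\in G_{<i}$ to $a$. Then $e\succ C$ and $r_a\le2^{1-B}r_e$. All such customers contribute at most $2^{1-B}\sum_er_eq_e\le W$.

For any other customer, let $g$ be her favorite in $G_i$, and put $x=U-U_g\mathbf 1$. Then $r_a\le2r_g$ and $M_i=x_a\le0$. All coordinates in $C$, $G_{<i}$ and $S$ are at most $x_a$.

If $x_a\le-Ks$, then $U_g$ exceeds every utility in $C$ by at least $Ks$. By log-concavity and (5),
$$q_g(Ks)\le(2/3)^{K/2}q_g\le q_g/n.$$
These customers contribute at most $2W$.

Otherwise $-d-s<x_a\le-d$ for some depth $d$. Then $x\in I_g\cap\{M_i>-d-s\}\cap E_i$. By Lemma 1(ii), this event has probability at most $p(I_g)\,\alpha_g\,Q_g(E_i)$. Altogether,
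$$R^+(S)\le3W+2\sum_d\Gamma_d.\tag{7}$$

*Step 2: constructing an anchored solution.* Fix $d$ and put $\Lambda=14\ln n$. Draw independent uniform variables $\theta_j\in[0,1]$, one for each level, and let
$$T=\bigcup_j\{h\in G_j:\ \alpha_h>2\Lambda\theta_j\}.$$
A product $g\in G_i$ belongs to $T$ with probability $\alpha_g/(2\Lambda)$, independently of the later levels. When it does,
$$f(g,C\cup[g]\cup T)\ \ge\ p(I_g)\,Q_g(x_{T\cap G_{>i}}\le0).$$

For fixed $x$, the probability that $T\cap G_j$ contains a product with a positive coordinate is $A_j(x)/(2\Lambda)$. So whenever $\sum_{j>i}A_j(x)\le\Lambda$, the event $x_{T\cap G_{>i}}\le0$ has probability at least $1/2$ over $\theta$.

By Lemma 3 and Markov's inequality,
$$Q_g\Big(\sum_{j>i}A_j\le\Lambda\Big)\ \ge\ Q_g(E_i)-e^{-\Lambda/14}=Q_g(E_i)-\frac1n.$$
Since $r_gp(I_g)\le r_gq_g\le W$, we conclude that
$$F_G^*\ge\mathbb E_\theta[F(T)]\ge\frac1{4\Lambda}\sum_i\sum_{g\in G_i}r_g\,p(I_g)\,\alpha_g\Big(Q_g(E_i)-\frac1n\Big)\ge\frac{\Gamma_d-W}{4\Lambda}.$$
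Substituting in (7) gives $R^+(S)\le3W+2K(4\Lambda F_G^*+W)$. $\square$

### 4.3. Proof of Theorem 2

Let $T^*$ be optimal. Removing products from an offer set never lowers the choice probability of a remaining one. In particular, the revenue from $C$ under $T^*$ is at most $R(\emptyset)$.

An optional product that is not regular has $q_a\ge1/3$ or $r_aq_a\le2W/n$. Products of the first kind have price at most $3W$, so together they contribute at most $3W$. Products of the second kind together contribute at most $2W$. By Lemma 4 and the bound on the number of classes,
$$\mathrm{OPT}\le R(\emptyset)+5W+\sum_GR^+(T^*\cap G)\le O(\log^4n)\,\max\Big\{R(\emptyset),\ W,\ \max_GF_G^*\Big\}.$$
The candidates in step 5 of Algorithm 2 include sets of revenue at least $R(\emptyset)$, $W$ and $F_G^*/2$ for every class $G$. The algorithm returns one whose revenue is within a constant factor of the best candidate. $\square$

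## 5. Comparison with revenue-ordered assortments

A revenue-ordered assortment consists of some number of the most expensive optional products, with ties broken arbitrarily. Such assortments can fail badly even when the DAG is a forest.

**Proposition 2.** *For every $k\ge2$, there is an instance with $n=2k+1$, in which $C$ is the no-purchase option alone, such that $\mathrm{OPT}\ge k/2$ and every revenue-ordered assortment earns at most $4$.*

**Proof of Proposition 2:** The no-purchase option $a_0$ is isolated and has weight one. The products are $a_1,b_1,\dots,a_k,b_k$, with edges $(b_j,b_{j+1})$ and $(b_j,a_{j+1})$. Let $\varepsilon=1/(2k^2)$, and set
$$v_{a_j}=\varepsilon^j,\qquad v_{b_j}=\varepsilon^j-2\varepsilon^{j+1}\ \ (j<k),\qquad v_{b_k}=\varepsilon^k.$$
Both $a_j$ and $b_j$ have reachability weight $\varepsilon^j$.

Let $\xi_c$ be $X_c$ minus the value of $X$ at the parent of $c$, with $\xi_c=X_c$ at a root. Since $v\cdot X=\sum_cV_c\xi_c$, the $\xi_c$ are independent exponentials with rates $V_c$ under $\mathbb P$. Thus $a_j$ and $b_j$ each beat $a_0$ with probability
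$$q_j=\prod_{l\le j}\frac{\varepsilon^l}{1+\varepsilon^l}.$$
Give both products the price $1/q_j$, which increases with $j$. Each product then earns at most one in any assortment.

Consider a revenue-ordered assortment whose smallest index is $j$. If $j<k$, it contains $b_{j+1}$, which dominates every product of index $j+2$ or more. So at most four products are ever bought.

Now offer $\{a_1,\dots,a_k\}$. For $i>j$, we have $\mathbb P(a_i\succ a_j\succ a_0)\le q_i\le\varepsilon q_j$. For $i<j$, the variable $\xi_{a_i}\le X_{a_i}$ is independent of $(X_{a_j},X_{a_0})$, so
$$\mathbb P(a_i\succ a_j\succ a_0)\le\varepsilon\,\mathbb E\big[X_{a_j}e^{-X_{a_j}}\big]\le\varepsilon j\,q_j.$$
Hence $a_j$ is chosen with probability at least $(1-\varepsilon k^2)q_j=q_j/2$. The revenue is at least $k/2$. $\square$

## 6. Conclusions

For a single MNL class without side constraints, no preference DAG makes the promotion problem harder than a polylogarithmic approximation. Once a list of products is fixed, the anchored problem is convex. Since $F(S)=R^+(S)$ whenever the list begins with $S$, the remaining difficulty in maximizing $R^+$ lies entirely in choosing the list.

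Theorem 2 is a worst-case guarantee on total revenue. It does not bound the incremental revenue $R(T)-R(\emptyset)$, and its polynomial running time is large. We have not shown that any of its four logarithmic factors is necessary. Whether a constant-factor approximation exists remains open.
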